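\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{ALTO}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Optimal Confidence Intervals for the Maximum in Bayesian Optimization with Arbitrary Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noisy queries are needed to enclose the maximum of a Gaussian process on $N$ candidates in an interval of width $\epsilon$. Zhang et al.\ (2023) showed that $T\gtrsim\beta_T\gamma_T/\epsilon^2$ queries suffice, where $\gamma_T$ is the maximum information gain, $\beta_T\asymp\log(NT/\delta)$, and $\delta$ is the confidence parameter. We replace $\beta_T$ by
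\[
\frac{\log^2(1/\delta)}{\log(1/\delta)+\log(1+\gamma_T/\log N)},
\]
and prove a matching lower bound for all adaptive algorithms. At fixed confidence the new factor is bounded, and it tends to zero as $\gamma_T/\log N$ grows. We also show that, at fixed small $\epsilon$ and $\delta$ and fixed noise, the worst-case number of queries over \emph{all} Gaussian priors with variances at most one is $\Theta(\log N)$. The earlier bound can exceed $N$. Our algorithm alternates uncertainty sampling with Thompson sampling, and its sampling rule has no parameters.
\end{abstract}

\section{Introduction}

Bayesian optimization models an expensive objective $f$ by a Gaussian process (GP) and queries it sequentially. An interval for the optimal value $f^*=\max_x f(x)$ tells the experimenter whether a library of candidates is worth searching, and how far the incumbent may be from the best candidate.

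The main result of Zhang et al.~\cite[Proposition 1]{ballet} concerns such an interval. Their method, BALLET, filters for a region of interest (ROI) and queries the point whose confidence interval is widest. For an arbitrary kernel on $N$ candidates, it encloses $f^*$ in an interval of width $\epsilon$, with probability $1-2\delta$, once
\begin{equation}\label{eq:old}
T\ge \frac{C_1\beta_T\gamma_T}{\epsilon^2},\qquad
\beta_T=2\log\frac{\pi^2NT^2}{3\delta},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.
\end{equation}
Here $\sigma^2$ is the noise variance, and $N$ and $\gamma_T$ may refer to the ROI. The interval comes from a band that covers all values of $f$ simultaneously. Such a band asks for more than is needed: when many weakly correlated candidates compete for the maximum, $f^*$ is known much more accurately than any of their values.

\paragraph{Our contribution} We show that this effect can be brought about for every prior, and we determine its worst-case size up to constants. Write $\ell=\log(1/\delta)$.
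\begin{itemize}
\item The factor $\beta_T$ in \eqref{eq:old} can be replaced by a constant multiple of $\beta^*(\gamma_T)$, where
\begin{equation}\label{eq:betastar}
\beta^*(\gamma)=\frac{\ell^2}{\ell+\log(1+\gamma/\log N)}.
\end{equation}
No algorithm does better, jointly in $T,\gamma,N$ and $\delta$, provided that $N$ exceeds a fixed power of $(1+\gamma/\log N)/\delta$ (Corollary~\ref{cor:gamma}).
\item Without any restriction on the information gain, the worst-case query complexity for large $N$ is $(1+\sigma^2)\,e^{\Theta(\ell^2/\epsilon^2)}\log N$ (Corollary~\ref{cor:free}). At fixed accuracy this is exponentially smaller than the worst case of \eqref{eq:old}.
\end{itemize}
The upper bound has two steps. Thompson sampling makes the posterior covariance between two independent draws of the maximizer small. An inequality for convex functions of a Gaussian vector then shows that this forces $f^*$ to concentrate.

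\section{Related Work}

\paragraph{Confidence bounds in Bayesian optimization}
The product $\beta_T\gamma_T$ goes back to Srinivas et al.~\cite{srinivas} and also governs level-set estimation~\cite{gotovos}. For expected regret, randomization removes the $\log T$ in $\beta_T$ on finite domains~\cite{irgp}. Zheng~\cite{zheng} replaces the union bound by the Gaussian width of the standardized posterior, and shows that simultaneous bands for Mat\'ern kernels still need a logarithmic $\beta_T$ in the worst case. Another line of work obtains nearly $\sqrt T$ cumulative regret for smooth kernels in fixed dimension by using the shape of $f$ near its maximizer~\cite{scarlett,iwazaki,ts,zheng}. Those results can be stronger for the kernels they cover, but their constants depend on the kernel and the dimension. Ours hold uniformly over all kernels, as \eqref{eq:old} does.

\paragraph{Estimating the optimal value}
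Kong et al.~\cite{kong} showed that the optimal value of a linear contextual bandit can be estimated before a good policy can be learned; see also~\cite{lee} and, for linear bandits,~\cite{linear}. Russo et al.~\cite{russo26} compare value estimation with localization of the maximizer under a squared exponential prior. Max-value entropy search~\cite{mes} uses the posterior law of $f^*$ to choose queries. We know of no earlier result that gives the optimal Bayesian rate for $f^*$ over arbitrary kernels.

\paragraph{Concentration of Gaussian maxima}
Classical Gaussian concentration~\cite{blm} already reduces $\beta_T$ to $O(\ell)$, and we claim no novelty for that step. Further logarithmic gains are known as superconcentration. They are usually derived from hypercontractivity~\cite{talagrand,bks}, for maxima with the help of a cover of the index set by weakly correlated groups~\cite{chatterjee,tanguy}. An arbitrary posterior comes with no such cover. We follow this literature in passing from noise stability to variances and tails, and we follow Paouris and Valettas~\cite{pv} in using convexity to control the lower tail by the variance. Our bound on noise stability reveals the Gaussian vector along adaptively chosen directions, in the spirit of Eldan's localization for functions whose gradients have small Gaussian width~\cite{eldan}. Our analysis of Thompson sampling combines probability matching~\cite{rvr} with the potential argument behind pinning lemmas~\cite{montanari,rt}. Finally, sparsification theorems~\cite{dnos,nadimpalli} approximate a Gaussian supremum using few points. Their error is proportional to the expected supremum, which here can be of order $\sqrt{\log N}$.

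\section{Bayesian Optimization with Posterior Intervals for the Maximum}

Let $D$ be an ordered finite set with $|D|\le N$, where $N\ge3$. The objective is drawn from a known prior $\mathcal{GP}(\mu_0,k_0)$ on $D$, with arbitrary mean and $k_0(x,x)\le1$. Round $t$ queries $x_t\in D$ and returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Let $x^*$ be the first maximizer of $f$, and let $f^*=f(x^*)$. Probabilities are over the prior, the noise and the algorithm. An algorithm is \emph{$(\epsilon,\delta)$-successful} if it returns an interval $I$ with
\[
\P\big[f^*\in I\text{ and }|I|\le\epsilon\big]\ge1-2\delta .
\]

\subsection{The \alg{} framework}

\paragraph{Posterior and information gain}
Given the history $\cF_t$, the objective is a GP with mean $\mu_t$ and covariance $k_t$, and
\begin{equation}\label{eq:update}
k_t(x,x)=k_{t-1}(x,x)-\frac{k_{t-1}(x,x_t)^2}{k_{t-1}(x_t,x_t)+\sigma^2}.
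\end{equation}
The maximum information gain is $\gamma_T=\max\frac12\log\det(\mathrm{Id}+\sigma^{-2}[k_0(x_i,x_j)]_{i,j\le T})$, where the maximum is over $(x_1,\dots,x_T)\in D^T$.

\paragraph{Acquisition and output}
Algorithm~\ref{alg:main} alternates two standard rules, which appear separately in~\cite{ballet} as BALLET-RCI and BALLET-RTS. It returns the equal-tailed posterior interval for $f^*$.

\begin{algorithm}[h]
\caption{\textbf{Al}ternating \textbf{T}hompson sampling for the \textbf{O}ptimal value (\alg)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: candidates $D$, prior, horizon $T$, confidence parameter $\delta$
\FOR{$t=1,\dots,T$}
\STATE If $t$ is odd, let $x_t$ maximize $k_{t-1}(x,x)$.
\STATE If $t$ is even, let $x_t$ be the first maximizer of a fresh draw from $\mathcal{GP}(\mu_{t-1},k_{t-1})$.
\STATE Query $x_t$ and update the posterior.
\ENDFOR
\STATE \textbf{Output}: $I_T=[Q(\delta/2),Q(1-\delta/2)]$, where $Q(p)=\inf\{u:\P[f^*\le u\mid\cF_T]\ge p\}$
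\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

All proofs are in Appendix~\ref{app:proofs}. For a variance level $v>0$, define
\begin{equation}\label{eq:rate}
n_T(v)=\frac{Tv}{v+\sigma^2},\qquad
B_T(v)=\log\Big(1+\frac{n_T(v)}{\log N}\Big),\qquad
\epsilon_T(v)=\frac{\ell\sqrt v}{\sqrt{\ell+B_T(v)}} .
\end{equation}
One may think of $n_T(v)$ as the number of exact queries that $T$ noisy queries are worth at this level. Uncertainty sampling reaches the level
\[
v_T=\min\Big\{\max_x k_0(x,x),\ C_1\gamma_T/T\Big\}.
\]

\subsubsection{Upper bound}

The \emph{overlap} of a GP with covariance $k$ is $\E\,k(x',x'')^2$, where $x'$ and $x''$ are the first maximizers of two independent draws. Let $q_t$ be the overlap of the posterior at time $t$. The first lemma says that \alg{} makes both the variance and the overlap small.

\begin{lem}\label{lem:overlap}
Let $T\ge2$, and let $v>0$ satisfy $v\ge v_T$. Under \alg{} there is a deterministic time $\tau<T$ such that $\max_xk_\tau(x,x)\le v$ always, and $\E q_\tau\le8v^2/n_T(v)$.
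\end{lem}

To use this, we view the maximum as a convex function of a standard Gaussian vector $g\in\R^d$. For a Lipschitz function $F$, let
\[
M(F)=\E\big[\nabla F(g)\nabla F(g)^\top\big],\qquad q(F)=\tr\big(M(F)^2\big),\qquad w(F)=\E\ip{g}{\nabla F(g)} .
\]
Let $U_\rho F(x)=\E F(\rho x+\sqrt{1-\rho^2}\,g)$ be the Gaussian noise operator.

\begin{prop}\label{prop:stab}
Every convex Lipschitz function $F:\R^d\to\R$ satisfies
\[
\Var\big(U_{1/4}F(g)\big)\le q(F)^{1/2}+\big(w(F)^2q(F)\big)^{1/3}.
\]
\end{prop}

The product $w^2q$ is needed: for the Euclidean norm, $q=1/d$ and $w^2\asymp d$, while the left side is of constant order. For the maximum of a GP with variances at most one, $q(F)$ is the overlap and $w(F)^2\le2\log N$. This leads to a tail bound.

\begin{cor}\label{cor:tail}
Let $F$ be the maximum of a GP on at most $N$ points, with any mean and with variances at most one. Suppose its overlap satisfies $q\log N\le e^{-\Lambda}$ for some $\Lambda>0$. Then for every integer $j\ge1$,
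\[
\P\big[\,|F-\operatorname{med}F|>15j/\sqrt\Lambda\,\big]\le2^{-j}+e^{-\Lambda/12}.
\]
\end{cor}

Applying Corollary~\ref{cor:tail} to the posterior at time $\tau$ gives our main result.

\begin{thm}\label{thm:upper}
Let $T\ge2$ and $0<\delta\le1/4$. For every prior and every $v>0$ with $v\ge v_T$, the output of \alg{} satisfies
\[
\P[f^*\in I_T\mid\cF_T]\ge1-\delta
\qquad\text{and}\qquad
\P\big[\,|I_T|\le300\,\epsilon_T(v)\big]\ge1-\delta .
\]
In particular, \alg{} is $(300\,\epsilon_T(v),\delta)$-successful.
\end{thm}

\subsubsection{Lower bound and query complexity}

The same function $\epsilon_T(v)$ is a lower bound.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $0<v\le1$, $0<\delta\le1/100$ and $\log N\ge C(\ell+B_T(v))$. There is a prior on at most $N$ points with $\max_xk_0(x,x)\le v$, and hence $v_T\le v$, on which no algorithm making $T$ queries is $(c\,\epsilon_T(v),\delta)$-successful.
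\end{thm}

Taking $v$ of order $\gamma_T/T$ gives the optimal form of \eqref{eq:old}.

\begin{cor}\label{cor:gamma}
Let $\delta\le1/100$ and $T\ge2$, and let $\beta^*$ be as in \eqref{eq:betastar}. There are $c,C>0$, depending only on $\sigma$, such that the following hold.
\begin{enumerate}
\item[(i)] For every prior, \alg{} is $(\epsilon,\delta)$-successful if $T\ge C\beta^*(\gamma_T)\gamma_T/\epsilon^2$.
\item[(ii)] Let $0<\gamma\le T/(2\sigma^2)$ and $\log N\ge C(\ell+\log(1+\gamma/\log N))$. If $T\le c\beta^*(\gamma)\gamma/\epsilon^2$, there is a prior on at most $N$ points with $\gamma_T\le\gamma$ on which no algorithm making $T$ queries is $(\epsilon,\delta)$-successful.
\end{enumerate}
\end{cor}

The restriction $\gamma\le T/(2\sigma^2)$ loses nothing, since $\gamma_T$ always satisfies it. Taking $v=1$ instead removes the information gain altogether.

\begin{cor}\label{cor:free}
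Let $T^*$ be the least $T$ such that every prior on at most $N$ points admits an $(\epsilon,\delta)$-successful algorithm with $T$ queries. There are absolute constants $c,C>0$ such that, for $\delta\le1/100$, $\epsilon\le c$ and $\log N\ge C\ell^2/\epsilon^2$,
\[
(1+\sigma^2)\,e^{c\ell^2/\epsilon^2}\log N\ \le\ T^*\ \le\ (1+\sigma^2)\,e^{C\ell^2/\epsilon^2}\log N .
\]
The upper bound holds for all $N\ge3$ and is attained by \alg.
\end{cor}

\subsection{Other \alg{} variants}

\paragraph{Regions of interest}
The gain from filtering in~\cite{ballet} can be kept. Suppose earlier queries have produced a nonempty set $\hat D\subseteq D$ with $\P[x^*\in\hat D]\ge1-\delta$. Run \alg{} on $\hat D$, starting from the current posterior, and apply Theorem~\ref{thm:upper} conditionally on those queries. The interval covers $f^*$ with probability at least $1-2\delta$. The width bound holds with $N=\max\{3,|\hat D|\}$ and with the information gain of that posterior on $\hat D$, which is at most that of the prior on $\hat D$.

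\paragraph{Thompson sampling alone}
If $v\ge\max_xk_0(x,x)$, the proof does not use the rule for odd rounds. Plain Thompson sampling therefore also attains the upper bound of Corollary~\ref{cor:free}.

\section{Examples}

\paragraph{The factor multiplying $\gamma_T/\epsilon^2$}
Table~\ref{tab} compares the bounds at fixed $\delta$ and $\sigma$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\gamma_T\le\log N$ & $\gamma_T=\log^2N$ & $\gamma_T=N^{\alpha}$\\
\midrule
BALLET~\cite{ballet} & $\log(NT)$ & $\log(NT)$ & $\log(NT)$\\
Classical Gaussian concentration & $1$ & $1$ & $1$\\
\alg{} and the lower bound & $1$ & $1/\log\log N$ & $1/\log N$\\
\bottomrule
\end{tabular}
\caption{Order of the factor multiplying $\gamma_T/\epsilon^2$. Here $\alpha>0$ is a small constant.}\label{tab}
\end{table}

\paragraph{Independent candidates}
Let the $N$ values be independent standard normal variables. For $T\le N$ we have $C_1\gamma_T=4T$, so \eqref{eq:old} fails for every $\epsilon\le1$. Even with exact observations, a point recommended after $T$ queries is no better than the best of $T+1$ independent normal variables. Its expected value is at most $\sqrt{2\log(T+1)}$, whereas $\E f^*\sim\sqrt{2\log N}$. Bounded expected simple regret therefore needs $N^{1-o(1)}$ queries in the worst case. By Corollary~\ref{cor:free}, enclosing $f^*$ to any fixed accuracy needs only $O(\log N)$ queries, whatever the kernel.

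\section{Conclusion}

We have determined, up to absolute constants and for large candidate sets, the worst-case width of an interval for the maximum of a GP after $T$ adaptive queries. Uncertainty sampling lowers the posterior variance, and Thompson sampling decorrelates the candidates that still compete for the maximum. Together they attain the optimal dependence on the information gain, the number of candidates and the confidence level.

\appendix
\section{Proofs}\label{app:proofs}

For matrices, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Hilbert--Schmidt norm and inner product. Note that $0\preceq M\preceq M'$ implies $\|M\|\le\|M'\|$. Expectations of functions on a Euclidean space refer to its standard Gaussian measure. A function is \emph{regular} if it is smooth and its derivatives of each positive order are bounded. We use the following standard facts; for (F1)--(F3) see~\cite[Chapter 1]{nualart}.

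\begin{itemize}
\item[(F1)] If $F=\sum_jF_j$ is the Hermite decomposition by degree, then $U_\rho F=\sum_j\rho^jF_j$ and $\E|\nabla F|^2=\sum_jj\,\E F_j^2\ge\Var F$. The orthonormal Hermite polynomials on $\R$ satisfy $h_j'=\sqrt j\,h_{j-1}$.
\item[(F2)] Hypercontractivity: $\|\sum_jb_jh_j\|_{L^4}^2\le\sum_j3^jb_j^2$. Also, a polynomial $P$ of degree at most two in any number of Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)\|P\|_{L^2}$ for $p\ge2$.
\item[(F3)] For a regular vector field $V$ with Jacobian $DV$ and $\dv V=0$, and a regular function $\psi$, we have $\E\ip{V}{\nabla\psi}=\E[\psi\ip gV]$ and $\E\ip gV^2=\E|V|^2+\E\tr((DV)^2)$.
\item[(F4)] The maximum $F$ of a finite GP with variances at most $v$ satisfies $\P[|F-\E F|>r]\le2e^{-r^2/(2v)}$~\cite[Theorem 5.6]{blm}.
\item[(F5)] Marginals of log-concave functions are log-concave~\cite{prekopa}. In particular, $u\mapsto\P[F(g)\le u]$ is log-concave for convex $F$.
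\item[(F6)] For $x>0$, $\P[\chi^2_m\ge m+2\sqrt{mx}+2x]\le e^{-x}$~\cite[Lemma 1]{lm}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:overlap}}

Let $r=\lceil T/4\rceil$, $t_0=2r-1$ and $\bar v=\max_xk_{t_0}(x,x)$. Posterior variances do not increase, so $\bar v\le\max_xk_0(x,x)\le1$, and each of the first $r$ odd rounds queries a point of variance at least $\bar v$. The chain rule for the determinant~\cite[Lemma 5.3]{srinivas} and concavity of the logarithm give
\[
\gamma_T\ge\frac12\sum_{t\le T}\log\big(1+\sigma^{-2}k_{t-1}(x_t,x_t)\big)\ge\frac r2\,\bar v\log(1+\sigma^{-2}).
\]
Hence $\bar v\le C_1\gamma_T/T$, and so $\bar v\le v_T\le v$.

Let $t>t_0$ be even. Given $\cF_{t-1}$, the points $x_t$ and $x^*$ are independent and identically distributed. Evaluating \eqref{eq:update} at $x=x^*$ gives
\[
\E\big[k_{t-1}(x^*,x^*)-k_t(x^*,x^*)\big]\ge\frac{\E\,k_{t-1}(x^*,x_t)^2}{v+\sigma^2}=\frac{\E q_{t-1}}{v+\sigma^2}.
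\]
For odd $t$ the left side is nonnegative. Its sum over $t_0<t\le T$ is at most $v$. This range contains $\lfloor T/2\rfloor-r+1\ge(T-1)/4\ge T/8$ even rounds. One of them therefore has $\E q_{t-1}\le8v(v+\sigma^2)/T=8v^2/n_T(v)$. Take $\tau=t-1\ge t_0$. \qed

\subsection{Proof of Proposition~\ref{prop:stab}}

Throughout, $\rho=1/4$. We will reveal $g$ one direction at a time, always along a top eigenvector of the current matrix $M$. The next two lemmas show that $q$ decreases in expectation at each step.

\begin{lem}\label{lem:cross}
Let $\phi,\psi$ be regular, with $\phi$ convex. The symmetric part $S$ of $X=\E[\nabla\phi\,\nabla\psi^\top]$ satisfies
\[
\|S\|^2\le\ip{M(\phi)}{M(\psi)}+\|M(\phi)\|_\op\,\E\psi^2 .
\]
\end{lem}

\begin{proof}
Let $W=X-S$ be the antisymmetric part, so that $\|S\|^2=\tr(X^2)+\|W\|^2$. For independent $g,g'$, Cauchy--Schwarz gives
\[
\tr(X^2)=\E\big[\ip{\nabla\phi(g)}{\nabla\psi(g')}\ip{\nabla\phi(g')}{\nabla\psi(g)}\big]
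\le\E\ip{\nabla\phi(g)}{\nabla\psi(g')}^2=\ip{M(\phi)}{M(\psi)} .
\]
Put $V=W^\top\nabla\phi$ and $H=\nabla^2\phi\succeq0$. Then $DV=W^\top H$ has trace zero. Moreover
\[
\tr\big((DV)^2\big)=\tr\big((H^{1/2}W^\top H^{1/2})^2\big)\le0,
\]
because $H^{1/2}W^\top H^{1/2}$ is antisymmetric. By (F3), $\E\ip gV^2\le\E|V|^2\le\|M(\phi)\|_\op\|W\|^2$. Using (F3) again,
\[
\|W\|^2=\ip WX=\E\ip V{\nabla\psi}=\E[\psi\ip gV]\le\big(\|M(\phi)\|_\op\,\E\psi^2\big)^{1/2}\|W\| .
\]
Thus $\|W\|^2\le\|M(\phi)\|_\op\E\psi^2$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\phi$ be regular and convex. Let $\theta$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $M(\phi)$. For $y\in\R$, define a regular convex function on $\theta^\perp$ by
\[
\phi^y(z)=\E_\xi\,\phi\big((\rho y+\sqrt{1-\rho^2}\,\xi)\theta+z\big),\qquad\xi\sim\mathcal N(0,1).
\]
Then, for $y\sim\mathcal N(0,1)$, we have $\E_y\,q(\phi^y)\le q(\phi)-\lambda^2/2$.
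\end{lem}

\begin{proof}
Expand $\phi(y\theta+z)=\sum_{j\ge0}h_j(y)\phi_j(z)$. The function $\phi_0$ is an average of convex functions, so it is convex. Write $M_j=M(\phi_j)$ and $M_+=\sum_{j\ge1}M_j$. Since $\theta$ is an eigenvector, $M(\phi)$ is block diagonal with blocks $\lambda$ and $M_0+M_+$. Therefore
\[
q(\phi)=\lambda^2+\|M_0+M_+\|^2,\qquad\|M_0\|_\op\le\lambda,\qquad\lambda=\E(\partial_\theta\phi)^2=\sum_{j\ge1}j\,\E\phi_j^2 .
\]
We have $\phi^y=\phi_0+\omega_y$ with $\omega_y=\sum_{j\ge1}\rho^jh_j(y)\phi_j$. Hence
\[
M(\phi^y)=M_0+2S_y+M(\omega_y),
\]
where $S_y$ is the symmetric part of $\E_z[\nabla\phi_0\nabla\omega_y^\top]$. Orthogonality of the $h_j$ gives
\[
\E_yS_y=0,\qquad\E_yM(\omega_y)\preceq\rho^2M_+,\qquad\E_y\E_z\,\omega_y^2\le\rho^2\lambda .
\]
Lemma~\ref{lem:cross}, applied to $\phi_0$ and $\omega_y$, now yields $\E_y\|S_y\|^2\le\rho^2(\ip{M_0}{M_+}+\lambda^2)$.

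The map $\psi\mapsto\|M(\psi)\|^{1/2}$ is a seminorm, since it is the Schatten $4$-norm of the operator $e\mapsto\partial_e\psi$ with values in $L^2$. By Minkowski's inequality and (F2),
\[
\big(\E_y\|M(\omega_y)\|^2\big)^{1/4}\le\sum_{j\ge1}(\sqrt3\rho)^j\|M_j\|^{1/2}\le\frac{\sqrt3}{4-\sqrt3}\,\|M_+\|^{1/2}.
\]
The fourth power of this constant is less than $1/2$. Combining these bounds,
\begin{align*}
\E_y\|M(\phi^y)\|^2&\le\|M_0\|^2+2\rho^2\ip{M_0}{M_+}+8\,\E_y\|S_y\|^2+2\,\E_y\|M(\omega_y)\|^2\\
&\le\|M_0\|^2+10\rho^2\ip{M_0}{M_+}+\|M_+\|^2+8\rho^2\lambda^2\\
&\le\|M_0+M_+\|^2+\lambda^2/2=q(\phi)-\lambda^2/2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
For $0<r<1$, the function $U_rF$ is regular and convex. It satisfies $M(U_rF)\preceq M(F)$ and $w(U_rF)=r^2w(F)$, and it converges to $F$ in $L^2$ as $r\to1$. We may therefore assume that $F$ is regular. Write $q=q(F)$, $w=w(F)$ and $G=U_\rho F$.

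\emph{Step 1: revealing the vector.} Start with $E_0=\R^d$ and $\phi^{(0)}=F$. For $s=1,\dots,d$, choose measurably a unit top eigenvector $\theta_s\in E_{s-1}$ of $M(\phi^{(s-1)})$, with eigenvalue $\lambda_s$. Set
\[
y_s=\ip{\theta_s}g,\qquad E_s=E_{s-1}\cap\theta_s^\perp,\qquad\phi^{(s)}=(\phi^{(s-1)})^{y_s}.
\]
Let $\cG_s$ be generated by $y_1,\dots,y_s$, let $P_s$ be the projection onto $E_s$, and put $\lambda_{d+1}=0$. The vector $\theta_s$ is $\cG_{s-1}$-measurable. By induction, $P_sg$ is standard Gaussian on $E_s$ given $\cG_s$, and $y_s$ is standard normal given $\cG_{s-1}$. Summing Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:lambda}
\sum_s\E\lambda_s^2\le2q .
\end{equation}
The operator $U_\rho$ factors over the coordinates of any orthonormal basis. Hence, for every realization,
\begin{equation}\label{eq:restrict}
G\Big(\sum_{i\le s}y_i\theta_i+z\Big)=U_\rho\phi^{(s)}(z)\qquad(z\in E_s).
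\end{equation}

\emph{Step 2: Hessian bounds.} Let $H_s=\E[\nabla^2G(g)\mid\cG_s]\succeq0$ and $\kappa_s=\theta_s^\top H_s\theta_s\ge0$. The $\theta_s$ form an orthonormal basis, so integration by parts gives
\begin{equation}\label{eq:kappa1}
\sum_s\E\kappa_s=\E\tr\nabla^2G=\E\ip g{\nabla G}=\rho^2w .
\end{equation}
Condition on $\cG_{s-1}$, and let $z$ be standard Gaussian on $E_s$. Expand $\E_z\phi^{(s-1)}(y\theta_s+z)=\sum_jc_jh_j(y)$. By (F1) and Jensen's inequality, $\sum_jjc_j^2\le\lambda_s$. By \eqref{eq:restrict} at step $s-1$,
\[
\psi_s(y):=\E_z\,G\Big(\sum_{i<s}y_i\theta_i+y\theta_s+z\Big)=\sum_j\rho^jc_jh_j(y).
\]
Note that $\E[G(g)\mid\cG_s]=\psi_s(y_s)$ and $\kappa_s=\psi_s''(y_s)$. By (F2),
\[
\|\psi_s''\|_{L^4}^2\le\sum_{j\ge2}3^{j-2}\rho^{2j}j(j-1)c_j^2\le\sum_jjc_j^2\le\lambda_s .
\]
Together with \eqref{eq:lambda}, this gives
\begin{equation}\label{eq:kappa4}
\sum_s\E\kappa_s^4\le2q .
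\end{equation}
For a unit vector $e\in E_s$, equation \eqref{eq:restrict} and integration by parts give
\[
e^\top H_se=\rho^2\E_z\partial_e^2\phi^{(s)}(z)=\rho^2\E_z\big[\ip ez\,\partial_e\phi^{(s)}(z)\big]\le\rho^2\sqrt{\lambda_{s+1}} .
\]
Since $H_s\succeq0$, we have $(e^\top H_s\theta_s)^2\le\kappa_s\,e^\top H_se$. Therefore
\begin{equation}\label{eq:offdiag}
|P_sH_s\theta_s|^2\le\rho^2\kappa_s\sqrt{\lambda_{s+1}} .
\end{equation}

\emph{Step 3: decomposing the variance.} Let $u_s=P_s\E[\nabla G(g)\mid\cG_s]$. By (F1), $\Var\psi\le(\E\psi')^2+\frac12\E(\psi'')^2$ for every regular $\psi$ on $\R$. The Gaussian mean of $\psi_s'$ is $\ip{\theta_s}{u_{s-1}}$. Summing the martingale differences of $G(g)$, we obtain
\begin{equation}\label{eq:mart}
\Var G\le\sum_s\E\ip{\theta_s}{u_{s-1}}^2+\frac12\sum_s\E\kappa_s^2 .
\end{equation}
Given $\cG_{s-1}$, the vector $u_s$ is a function of $y_s$ with mean $P_su_{s-1}$ and derivative $P_sH_s\theta_s$. The Poincar\'e inequality in (F1) gives
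\[
\E|u_s|^2\le\E|u_{s-1}|^2-\E\ip{\theta_s}{u_{s-1}}^2+\E|P_sH_s\theta_s|^2 .
\]
Here $u_d=0$ and $|u_0|^2\le|\E\nabla F|^2\le\|M(F)\|_\op\le\sqrt q$. Sum over $s$, and use \eqref{eq:offdiag} and \eqref{eq:mart}:
\[
\Var G\le\sqrt q+\sum_s\E[\kappa_s\eta_s],\qquad\eta_s=\tfrac12\kappa_s+\rho^2\sqrt{\lambda_{s+1}} .
\]
By \eqref{eq:lambda}, \eqref{eq:kappa4} and Minkowski's inequality, $\sum_s\E\eta_s^4\le2q$. H\"older's inequality and \eqref{eq:kappa1} now give
\[
\sum_s\E[\kappa_s\eta_s]\le\Big(\sum_s\E\kappa_s\Big)^{2/3}\Big(\sum_s\E\kappa_s^4\Big)^{1/12}\Big(\sum_s\E\eta_s^4\Big)^{1/4}\le(2\rho^4w^2q)^{1/3}\le(w^2q)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

Write $F(g)=\max_x(\mu(x)+\ip{a_x}g)$, where $\ip{a_x}{a_{x'}}=k(x,x')$ and $|a_x|\le1$. Almost everywhere $\nabla F=a_{x^*}$, so $q(F)$ equals the overlap $q$.

For $u\in\R$, the convex function $F_u=(F-u)_+$ has gradient $a_{x^*}\mathbf 1\{F>u\}$ almost everywhere. Thus $q(F_u)\le q$ and $\E|\nabla F_u|^2\le\P[F>u]$. Since $N\ge3$,
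\[
0\le w(F_u)\le\E\max\{0,\max_x\ip{a_x}g\}\le\sqrt{2\log(N+1)}\le\sqrt{3\log N}.
\]
Proposition~\ref{prop:stab} gives $\Var(U_{1/4}F_u)\le3e^{-\Lambda/3}$. Split the Hermite expansion of $F_u$ at degree $\Lambda/18$. By (F1),
\begin{equation}\label{eq:trunc}
\Var F_u\le16^{\Lambda/18}\Var(U_{1/4}F_u)+\frac{18}\Lambda\E|\nabla F_u|^2\le3e^{-\Lambda/6}+\frac{18}\Lambda\P[F>u].
\end{equation}
The same argument applied to $F$ itself gives $\Var F\le3e^{-\Lambda/6}+18/\Lambda\le25/\Lambda$. Let $u_0$ be a median of $F$.

\emph{Upper tail.} For $u\ge u_0$ we have $(\E F_u)^2\le\P[F>u]\,\E F_u^2\le\frac12\E F_u^2$, so $\E F_u^2\le2\Var F_u$. Let $p_j=\P[F>u_0+12j/\sqrt\Lambda]$. Markov's inequality and \eqref{eq:trunc} give
\[
p_{j+1}\le\frac{\Lambda}{144}\Big(6e^{-\Lambda/6}+\frac{36p_j}\Lambda\Big)\le\frac{p_j}4+\frac3{16}e^{-\Lambda/12},
\]
where we used $\Lambda e^{-\Lambda/12}\le12/e$. Since $p_0\le1/2$, it follows that $p_j\le\frac124^{-j}+\frac14e^{-\Lambda/12}$.

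\emph{Lower tail.} Let $\Psi(u)=\P[F\le u]$ and $r=15/\sqrt\Lambda$. We have $|u_0-\E F|\le\sqrt{\Var F}\le5/\sqrt\Lambda$, so Chebyshev's inequality gives $\Psi(u_0-r)\le1/4$. Also $\Psi(u_0)\ge1/2$. By (F5),
\[
\Psi(u_0-jr)\le\Psi(u_0-r)^j\big/\Psi(u_0)^{j-1}\le2^{-j-1}.
\]
Adding the two tails proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The coverage statement follows from the definition of the quantiles. For the width, take $\tau$ from Lemma~\ref{lem:overlap} and write $B=B_T(v)$. We construct an $\cF_\tau$-measurable closed interval $J$ with
\begin{equation}\label{eq:J}
|J|\le300\,\epsilon_T(v),\qquad\P[f^*\notin J]\le3\delta^4 .
\end{equation}

\emph{Case $B\le100\ell$.} Let $J$ have center $\E[f^*\mid\cF_\tau]$ and radius $\sqrt{8v\ell}$. By (F4), it misses $f^*$ with probability at most $2\delta^4$. Its length satisfies \eqref{eq:J} because $\epsilon_T(v)\ge\sqrt{v\ell/101}$.

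\emph{Case $B>100\ell$.} Let $\Lambda=B/2$ and $j=\lceil6\ell\rceil\le7\ell$. Center $J$ at a posterior median of $f^*$ given $\cF_\tau$, with radius $15j\sqrt{v/\Lambda}$. Then $|J|\le297\,\ell\sqrt{v/B}\le300\,\epsilon_T(v)$, since $\ell+B\le1.01B$.

Given $\cF_\tau$, the process $f/\sqrt v$ has variances at most one and overlap $q_\tau/v^2$. By Lemma~\ref{lem:overlap} and Markov's inequality,
\[
\P\Big[\frac{q_\tau\log N}{v^2}>e^{-\Lambda}\Big]\le\frac{8e^{B/2}}{e^B-1}\le16e^{-B/2}\le\delta^4 .
\]
Outside this event, Corollary~\ref{cor:tail} gives $\P[f^*\notin J\mid\cF_\tau]\le2^{-j}+e^{-\Lambda/12}\le2\delta^4$. This proves \eqref{eq:J}.

In both cases, Markov's inequality shows that $\P[f^*\notin J\mid\cF_T]<\delta/2$ with probability at least $1-6\delta^3\ge1-\delta$. On that event both $Q(\delta/2)$ and $Q(1-\delta/2)$ lie in $J$, so $I_T\subseteq J$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

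Write $n=n_T(v)$ and $B=B_T(v)$. Let $a\ge8$ be a large absolute constant, and set
\[
K=\lceil e^{a(\ell+B)}\rceil,\qquad L=\log K,\qquad m=\Big\lfloor\frac{\log N}{3L}\Big\rfloor .
\]
Then $\ell\le L\le2a(\ell+B)$, $e^B\le K^{1/4}$ and $K^{-1/4}\le\delta^2$. Taking $C=12a$ ensures that $m\ge2$ and $\log N\le6Lm$. Since $K\ge e^a$, we may assume that $K$ exceeds any given absolute constant. Define
\[
b=4\sqrt{m+L},\qquad R=\sqrt{L(m+L)},\qquad r=\frac\ell{10}\sqrt{\frac{m+L}L}.
\]
Note that $\frac1{10}\sqrt{m/L}\le r\le R\le m+L$. By (F6) with $x=2L$,
\begin{equation}\label{eq:chi}
\P[\chi_m^2>m+7R]\le K^{-2}.
\end{equation}

\emph{Step 1: the prior.} Let $g_1,\dots,g_K$ be independent standard Gaussian vectors in $\R^m$. Let $\mathcal Z=\{z\in K^{-1}\mathbb Z^m:|z|\le b\}$ and $D=\{1,\dots,K\}\times\mathcal Z$. Set
\[
f(i,z)=\frac{\sqrt v}b\Big(\ip{g_i}z-\frac{|z|^2}2\Big)=\frac{\sqrt v}{2b}\big(|g_i|^2-|g_i-z|^2\big).
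\]
This is a GP with variances at most $v$. The cubes of side $1/K$ centered at the points of $\mathcal Z$ lie in the ball of radius $5\sqrt{m+L}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$. Hence $|\mathcal Z|\le(21K\sqrt{1+L})^m\le K^{2m}$, and $|D|\le K^{3m}\le N$.

Let $e_i$ be the squared distance from $g_i$ to $K^{-1}\mathbb Z^m$. It is a sum of $m$ independent variables in $[0,K^{-2}]$. By Chebyshev's inequality and a union bound, $\max_i|e_i-\E e_1|\le\sqrt m/K\le r/8$ with probability at least $1-1/K$. By \eqref{eq:chi}, with probability at least $1-1/K$ every $g_i$ has $|g_i|^2\le8(m+L)$, and then its nearest lattice point belongs to $\mathcal Z$. Thus
\begin{equation}\label{eq:YZ}
\P\big[|Y-Z|>r/8\big]\le\frac2K\le2\delta^2,\qquad\text{where}\quad Y=\frac{2b}{\sqrt v}f^*+\E e_1,\quad Z=\max_i|g_i|^2 .
\end{equation}

\emph{Step 2: $Z$ is close to a variable independent of the data.} Fix any algorithm, and let $\cF$ contain its full history and its random seed. Each query measures a single block $g_i$ along a vector of squared norm at most $v$. Given $\cF$, the blocks are therefore independent, with laws $\mathcal N(\bar g_i,\Sigma_i)$. Their joint precision matrix is the identity plus a positive semidefinite matrix of rank at most $T$ and trace at most $Tv/\sigma^2$. Since $x\mapsto x/(1+x)$ is increasing and concave,
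\begin{equation}\label{eq:budget}
\sum_i\tr(\mathrm{Id}-\Sigma_i)\le T\,\frac{v/\sigma^2}{1+v/\sigma^2}=n .
\end{equation}
The vectors $g_i'=\Sigma_i^{-1/2}(g_i-\bar g_i)$ are independent standard Gaussian vectors, jointly independent of $\cF$. So $Z'=\max_i|g_i'|^2$ has the law of $Z$ and is independent of $\cF$.

Let $\Delta_i=|g_i|^2-|g_i'|^2$. Both terms have mean $m$ and variance $2m$. Since $g_i=\bar g_i+\Sigma_i^{1/2}g_i'$, their conditional covariance given $\cF$ is $2\tr\Sigma_i$. The conditional mean of $|g_i'|^2$ is constant, so their covariance is $2\E\tr\Sigma_i$. By \eqref{eq:budget},
\[
\sum_i\E\Delta_i^2=4\sum_i\E\tr(\mathrm{Id}-\Sigma_i)\le4n .
\]
Let $i'$ be the index attaining $Z'$. It is uniform given $\cF$, and $(Z'-Z)_+\le|\Delta_{i'}|$. Given $\cF$, each $\Delta_i$ is a polynomial of degree at most two in $g_i'$. H\"older's inequality and (F2), with $p=L$, give
\[
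\E\big[|\Delta_i|\mathbf 1\{i'=i\}\mid\cF\big]\le L\,\E[\Delta_i^2\mid\cF]^{1/2}K^{-(1-1/L)}=\frac{eL}K\,\E[\Delta_i^2\mid\cF]^{1/2}.
\]
Sum over $i$ and use Cauchy--Schwarz. Since $\E Z=\E Z'$ and $n\le e^B\log N\le6LmK^{1/4}$, we obtain
\[
\E|Z-Z'|=2\,\E(Z'-Z)_+\le4eL\sqrt{n/K}\le27L^{3/2}\sqrt m\,K^{-3/8}.
\]
For large $K$, Markov's inequality then gives
\begin{equation}\label{eq:ZZ}
\P\big[|Z-Z'|>r/8\big]\le2160\,L^2K^{-3/8}\le K^{-1/4}\le\delta^2 .
\end{equation}

\emph{Step 3: $Z'$ is spread out.} Let $p$ be the density of $\chi_m^2$. The function $-(\log p)'(x)=\frac12-\frac{m-2}{2x}$ is nondecreasing. On $(0,m+8R]$ it is therefore at most
\[
\frac{8R+2}{2(m+8R)}\le\frac{5R}{m+L}=\frac\ell{2r}.
\]
Hence $p(x+r)\ge\sqrt\delta\,p(x)$ for $0<x\le m+7R$. Choose $u$ with $\P[\chi_m^2>u]=1/K$. Integrating over $[u,m+7R]$ and using \eqref{eq:chi},
\[
\P[\chi_m^2>u+r]\ge\sqrt\delta\,(K^{-1}-K^{-2})\ge\frac{\sqrt\delta}{2K}.
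\]
It follows that $\P[Z'>u+r]\ge1-e^{-\sqrt\delta/2}\ge\sqrt\delta/4$, while $\P[Z'\le u]=(1-1/K)^K\ge1/4$. Since $Z'$ is independent of $\cF$, every $\cF$-measurable estimate $\hat Z$ satisfies
\begin{equation}\label{eq:spread}
\P\big[|Z'-\hat Z|\ge r/2\big]\ge\sqrt\delta/4\ge5\delta/2 .
\end{equation}

\emph{Step 4: conclusion.} Suppose the algorithm is $(\epsilon,\delta)$-successful with $\epsilon\le r\sqrt v/(8b)$. Apply the affine map that takes $f^*$ to $Y$ to the midpoint of its interval. This gives an estimate $\hat Z$ with $\P[|Y-\hat Z|>r/8]\le2\delta$. By \eqref{eq:YZ} and \eqref{eq:ZZ},
\[
\P\big[|Z'-\hat Z|>3r/8\big]\le2\delta+3\delta^2<5\delta/2,
\]
which contradicts \eqref{eq:spread}. Finally,
\[
\frac{r\sqrt v}{8b}=\frac{\ell\sqrt v}{320\sqrt L}\ge\frac{\epsilon_T(v)}{320\sqrt{2a}},
\]
so the theorem holds with $c=1/(320\sqrt{2a})$. \qed

\subsection{Proof of Corollary~\ref{cor:gamma} and Corollary~\ref{cor:free}}

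\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Implied constants here depend only on $\sigma$. Since $\ell\ge1$, changing $n_T(v)$ by a constant factor changes $\ell+B_T(v)$ by at most a constant factor.

For (i), the case $\gamma_T=0$ is trivial because $f$ is then deterministic. Otherwise take $v=C_1\gamma_T/T$. Hadamard's inequality gives $\gamma_T\le\frac T2\log(1+\sigma^{-2})$, so $v\le4$. Hence $n_T(v)=C_1\gamma_T/(v+\sigma^2)\asymp\gamma_T$ and $\epsilon_T(v)^2\asymp\beta^*(\gamma_T)\gamma_T/T$. Apply Theorem~\ref{thm:upper}.

For (ii), take $v=2\sigma^2\gamma/T\le1$. Then $n_T(v)\asymp\gamma$ and $\epsilon_T(v)^2\asymp\beta^*(\gamma)\gamma/T$. The prior of Theorem~\ref{thm:lower} has variances at most $v$, so its information gain is at most $Tv/(2\sigma^2)=\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take $v=1$, so that $n_T(1)=T/(1+\sigma^2)$. If $T\ge(1+\sigma^2)e^{(300\ell/\epsilon)^2}\log N$, then $300\,\epsilon_T(1)\le\epsilon$, and Theorem~\ref{thm:upper} gives the upper bound.

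Let $c_0,C_0$ be the constants of Theorem~\ref{thm:lower}, and put $B_0=c_0^2\ell^2/(2\epsilon^2)$. For $\epsilon\le c_0/2$ we have $B_0\ge\max\{\ell,2\}$. Assume $\log N\ge2C_0B_0$. If $B_T(1)\le B_0$, then Theorem~\ref{thm:lower} applies and $c_0\epsilon_T(1)\ge c_0\ell/\sqrt{2B_0}=\epsilon$, so $T$ queries do not suffice. Therefore
\[
T^*>(1+\sigma^2)(e^{B_0}-1)\log N\ge(1+\sigma^2)e^{B_0/2}\log N.\qedhere
\]
\end{proof}

\section{Discussions}

\subsection{Computational Cost}
Our bounds count evaluations of $f$. Each round needs a posterior update and at most one posterior draw, which takes time polynomial in $N$. The endpoints of $I_T$ are defined as exact quantiles. They can be approximated from the maxima of independent posterior draws, with no further evaluations of $f$.

\subsection{Limitation and Future Work}
\begin{itemize}
\item The interval of~\cite{ballet} also certifies an $\epsilon$-optimal point. Ours does not, and the example of independent candidates shows that no algorithm can do so within the budget of Corollary~\ref{cor:free} for large $N$.
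\item Optimality is in the worst case over priors, and the hard prior has a known nonconstant mean. A particular kernel may allow a faster rate.
\item The lower bound requires $\log N\ge C(\ell+B_T(v))$. We have not determined the optimal rate for smaller candidate sets.
\item The constants are not optimized, and we report no experiments. The prior is assumed to be known, so kernel learning is not covered.
\end{itemize}

\end{document}
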